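# A Short Proof That the Exact MMOSPA Estimate of a Particle Density Is Computable in Polynomial Time for Fixed Target Number and Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—The minimum mean optimal sub-pattern assignment (MMOSPA) estimate is a label-free point estimate of a multi-object density. Consider the squared Euclidean criterion and $N_p$ weighted particles, each describing $n\ge 2$ targets of dimension $d$. Baum, Willett, and Hanebeck showed that the exact estimate is determined by one of $\mathcal O((N_p(n!)^2)^{nd-1})$ candidate vectors and can be computed within the same bound on arithmetic operations. This is polynomial for fixed $n$ and $d$. Their proof counts and enumerates the cells of a hyperplane arrangement. This article gives a short, self-contained proof that does neither. The key observation is that optimality yields linear inequalities with positive right-hand sides, and that at most $(n-1)d$ of them, read as equations, fix the ordering of all particles. Hence, the candidates are solutions of small linear systems. No general-position assumption is needed, and ties may be broken arbitrarily. The known candidate bound for two targets and the sorting formula for scalar targets follow as well.**

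***Index Terms*—Target tracking, OSPA distance, MMOSPA estimation, Wasserstein barycenter, linear inequalities.**

## I. Introduction

A tracker can know where the targets are without knowing which target is which. For example, let two scalar targets be described by the equally weighted particles $[-1,1]^T$ and $[1,-1]^T$. Both particles report one target at $-1$ and one at $1$, yet their mean places both targets at $0$. The MMOSPA estimate [2] avoids this coalescence by measuring errors with the optimal sub-pattern assignment (OSPA) distance [3], which disregards the labels. It has been used for track display [4] and within tracking filters [5], and it is a Wasserstein barycenter of point clouds [6].

The estimate is a weighted mean of reordered particles [2], but there are up to $(n!)^{N_p}$ reorderings. Baum, Willett, and Hanebeck [1] proved that polynomially many suffice for fixed $n$ and $d$. They introduce a hyperplane for each particle and each pair of permutations, and then invoke results from computational geometry to count and enumerate the cells of the arrangement.

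The same mechanism underlies fixed-rank binary quadratic maximization [7], convex combinatorial optimization [8], and exact barycenters with unrestricted support in fixed dimension [9]. Recent treatments retain it. In [10], the vertices of an arrangement are enumerated under a general-position assumption. Soltanalian and Mousavi [11] give a concise treatment of norm maximization that allows ties and cites the cell count and cell enumeration. Mixon, Needham, and Willey [12] study means modulo a finite orthogonal group and show NP-hardness when the dimension is part of the input.

### A. Contribution

We reprove the main result of [1], i.e., its Theorem 2 together with its runtime bound (15), for arbitrary particles and weights. The proof expands a square and moves along one line segment. It does not rely on any cited result.

The ingredients are known individually:

- The reformulation as norm maximization (Lemma 1) appears, for equal weights, in [12, Theorem 4.1].
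- The inequality in Step 1 of Theorem 1 is an instance of [11, Theorem 3.2], which is the closest earlier work besides [1].
- Lemma 2 is the Hoffman–Kruskal description of minimal faces of a polyhedron [13].
- Representing a labeling by a few tight margin constraints is an old idea in threshold logic [14] and is related to sample compression [15].

The contribution is their combination, which removes the arrangement from both the proof and the algorithm. A small modification lowers the exponent of the candidate bound to $(n-1)d-1$ and thereby also gives Theorem 4 of [1]. The specialized two-target runtimes in [1], which come from geometric sweeps, are not reproved.

### B. Overview

Section II states the problem, and Section III proves a fact about linear inequalities. Section IV contains the main theorem and the algorithm. Sections V and VI treat two targets and scalar targets. Section VII compares the proof with earlier ones, and Section VIII concludes.

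## II. Problem Description

The posterior density of $n\ge2$ targets with states in $\mathbb R^d$ is

$$p(x)=\sum_{i=1}^{N_p}w_i\,\delta\big(x-x^{(i)}\big),\qquad x^{(i)}\in\mathbb R^{nd}, \tag{1}$$

where the weights sum to one. Particles of weight zero are discarded, so $w_i>0$. Let $X_i$ be the set of vectors obtained by permuting the $n$ target states in $x^{(i)}$. It has at most $n!$ elements, all of the same norm.

*Definition 1 (MMOSPA):* An *MMOSPA estimate* is a minimizer over $a\in\mathbb R^{nd}$ of

$$\mathrm{MOSPA}(a):=\frac1n\sum_{i=1}^{N_p}w_i\min_{y\in X_i}\|a-y\|^2. \tag{2}$$

Let $P_a(x^{(i)})$ be an element of $X_i$ closest to $a$, with ties broken arbitrarily. As the norms are equal, this is an element $y\in X_i$ that maximizes $\langle a,y\rangle$. We write

$$s(a):=\sum_i w_iP_a\big(x^{(i)}\big),\qquad S:=\Big\{\sum_i w_iy_i \;\Big|\; y_i\in X_i\Big\},$$

so that $s(a)\in S$ for every $a$.

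*Lemma 1:* The MMOSPA estimates are exactly the longest vectors in $S$.

*Proof:* Put $C:=\sum_iw_i\|x^{(i)}\|^2$. For $s=\sum_iw_iy_i$, expanding the squares gives $\sum_iw_i\|a-y_i\|^2=C+\|a-s\|^2-\|s\|^2$. Hence,

$$n\cdot\mathrm{MOSPA}(a)=C+\min_{s\in S}\big(\|a-s\|^2-\|s\|^2\big), \tag{3}$$

which is smallest precisely when $a$ is a longest vector in $S$. □

*Remark 1:* As in [1], runtimes count arithmetic operations and comparisons on real numbers. We abbreviate

$$M:=N_p\,(n!)^2,\qquad r:=(n-1)d .$$

## III. Brief Introduction to Tight Inequalities

Consider a finite set $D$ of nonzero vectors and a system

$$\langle a,b\rangle\ge c_b\qquad(b\in D) \tag{4}$$

in the unknown $a$. A vector $b\in D$ is called *tight* at $a$ if its inequality holds with equality.

*Lemma 2:* If (4) has a solution, then there is a linearly independent set $T\subseteq D$ such that every solution of the equations $\langle a,b\rangle=c_b$ $(b\in T)$ solves (4).

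*Proof:* Choose a solution $a$ of (4) with as many tight vectors as possible, and let $T$ be a maximal linearly independent set of these vectors. Let $a'$ solve the equations for $T$. Then $a'-a$ is orthogonal to $T$, and hence to all vectors tight at $a$. These vectors therefore stay tight along the segment from $a$ to $a'$. If $a'$ violated (4), the last point of the segment that solves (4) would have an additional tight vector, contrary to the choice of $a$. □

## IV. General Polynomial-Time Algorithm

Reordering a single particle changes a vector in $S$ by an element of

$$B:=\{\,w_i(y-z)\mid 1\le i\le N_p,\ \ y,z\in X_i,\ \ y\ne z\,\}. \tag{5}$$

For each linearly independent set $T\subseteq B$, including the empty set, let $a_T$ be any solution of

$$\langle a,b\rangle=\|b\|^2\qquad(b\in T). \tag{6}$$

A solution exists because $T$ is linearly independent. These vectors are our candidates.

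*Theorem 1:* The set $A$ of all $a_T$ has at most

$$M^{r}\le\big(N_p\,(n!)^2\big)^{nd-1}$$

elements. For every MMOSPA estimate $\hat x$, there is an $\hat a\in A$ with

$$\hat x=\sum_{i=1}^{N_p}w_i\,P_{\hat a}\big(x^{(i)}\big). \tag{7}$$

*Proof:*

*Step 1: Optimality gives linear inequalities.* By Lemma 1, $\hat x=\sum_iw_iy_i$ is a longest vector in $S$, for some $y_i\in X_i$. Let $D\subseteq B$ consist of all vectors $w_i(y_i-z)$ with $z\in X_i\setminus\{y_i\}$. For $b\in D$, we have $\hat x-b\in S$, and so $\|\hat x-b\|^2\le\|\hat x\|^2$. This says that $a=2\hat x$ solves

$$\langle a,b\rangle\ge\|b\|^2\qquad(b\in D). \tag{8}$$

*Step 2: A candidate solves them.* By Lemma 2, some $\hat a=a_T$ also solves (8). The right-hand sides are positive, so $\langle\hat a,y_i\rangle>\langle\hat a,z\rangle$ for all $i$ and all $z\in X_i\setminus\{y_i\}$. Thus, $P_{\hat a}(x^{(i)})=y_i$, which proves (7).

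*Step 3: Counting.* The $n$ blocks of any $b\in B$ sum to zero in $\mathbb R^d$. Hence, $B$ spans at most $nd-d=r$ dimensions, and $|T|\le r$. Since $|B|<M$, there are at most $(|B|+1)^r\le M^r$ such sets $T$. □

All vectors $s(a_T)$ lie in $S$, and by Theorem 1 a longest vector of $S$ is among them. The following algorithm is therefore exact.

**Algorithm 1:** MMOSPA estimate for $n$ targets of dimension $d$

1. List the vectors of $B$.
2. For each $T\subseteq B$ with $|T|\le r$, use Gaussian elimination to test linear independence and, if it holds, to solve (6).
3. Return a longest of the vectors $s(a_T)$.

*Theorem 2:* For $n\ge2$ and $d\ge1$, an exact MMOSPA estimate of (1) can be computed with $\mathcal O\big((N_p(n!)^2)^{nd-1}\big)$ operations. The implied constant is absolute.

*Proof:* The list in line 1 has fewer than $M$ entries, and repetitions in it are harmless. The number of subsets examined is at most

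$$\sum_{k=0}^r\frac{M^k}{k!}\le\Big(\frac M2\Big)^{r}\sum_{k=0}^r\frac{2^k}{k!}\le e^2\Big(\frac M2\Big)^{r}. \tag{9}$$

As $nd\le2r$, each subset costs $\mathcal O(r^3)$ for the elimination and $\mathcal O(rM)$ for computing $s(a_T)$ by trying all permutations of each particle. Since $r^3/2^r$ is bounded, the total is $\mathcal O(M^{r+1})$. For $d\ge2$, we have $r+1\le nd-1$. For $d=1$, it suffices to sort each particle (Theorem 4 below), which costs $\mathcal O(N_p\,n\log n)=\mathcal O(M)$. □

## V. Special Case: Two $d$-Dimensional Targets

For two targets, [1, Theorem 4] gives $\mathcal O(N_p^{d-1})$ candidates for fixed $d$, one power less than Theorem 1. This power can be saved for every $n$ by prescribing one of the equations in advance. The main result does not depend on this section.

If $B$ is empty, then $S$ is a single point, which is the estimate. Otherwise, fix any $b_0\in B$ and put

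$$c_{b_0}:=C+\|b_0\|^2,\qquad c_b:=\|b\|^2\quad(b\in B\setminus\{b_0\}).$$

*Theorem 3:* Suppose $B\neq\emptyset$. For each linearly independent $T\subseteq B$ that contains $b_0$, let $a'_T$ be any solution of $\langle a,b\rangle=c_b$ $(b\in T)$. There are at most $M^{r-1}$ such vectors, and every MMOSPA estimate equals some $s(a'_T)$ up to a permutation of the targets.

*Proof:* Write $b_0=w_j(u-v)$ with distinct $u,v\in X_j$, and let $\hat x=\sum_iw_iy_i$ be an MMOSPA estimate. Applying one permutation to all $y_i$ preserves $\|\hat x\|$, so we may assume $y_j=u$. Then $b_0$ belongs to the set $D$ of Step 1. By (3), $\|\hat x\|^2\le C$. Together with (8), this gives

$$0<2\langle\hat x,b_0\rangle\le\|\hat x\|^2+\|b_0\|^2\le c_{b_0}.$$

Scaling $2\hat x$ by a suitable factor $\lambda\ge1$ therefore gives a solution of $\langle a,b\rangle\ge c_b$ $(b\in D)$ at which $b_0$ is tight.

In the proof of Lemma 2, consider only solutions at which $b_0$ is tight, and choose $T$ to contain $b_0$. The argument is unchanged, because $b_0$ stays tight along the segment. Hence, $a'_T$ solves these inequalities, and $s(a'_T)=\hat x$ as in Step 2. Only the at most $r-1$ other elements of $T$ have to be chosen, which gives the count. □

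For $n=2$, there are at most $(4N_p)^{d-1}$ candidates. With $a=[a_1^T,a_2^T]^T$, exchanging the target states $x_1,x_2$ of a particle lowers its inner product with $a$ by $\langle a_1-a_2,\,x_1-x_2\rangle$. The $d$-dimensional vectors $a_1-a_2$ are thus candidate directions in the sense of [1, Theorem 4].

*Remark 2:* With the candidates of Theorem 3, the calculation in the proof of Theorem 2 gives $\mathcal O(M^{(n-1)d})$ operations. For two targets and fixed $d$, this is $\mathcal O(N_p^d)$. The sweeps in [1] are faster in that case, with $\mathcal O(N_p\log N_p)$ operations for $d=2$ and $\mathcal O(N_p^{d-1})$ for $d>2$.

## VI. Special Case: One-Dimensional States

For scalar targets, Step 1 alone yields the known sorting formula [1], [16]. Let $\mathrm{sort}(\cdot)$ arrange the entries of a vector in ascending order.

*Theorem 4:* For $d=1$, the vector $\sum_iw_i\,\mathrm{sort}(x^{(i)})$ is an MMOSPA estimate.

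*Proof:* Let $\hat x=\sum_iw_iy_i$ be a longest vector in $S$. After applying one permutation to all $y_i$, we may assume that $\hat x$ is sorted. Suppose some $y_i$ has entries $y_{i,k}>y_{i,l}$ with $k<l$, and let $z$ result from exchanging them. Then

$$\langle\hat x,y_i-z\rangle=(\hat x_k-\hat x_l)(y_{i,k}-y_{i,l})\le0,$$

although $2\hat x$ solves (8). This is a contradiction, so every $y_i$ is sorted. □

## VII. Comparison with Earlier Proofs

The shortest earlier route known to us is that of [1], with ties handled as in [11]. After reducing the problem to the search for a vector that orders all particles optimally, it requires three further arguments:

1. The ordering is constant on each cell of an arrangement, and some cell gives the optimum.
2. The number of cells is polynomial.
3. The cells can be enumerated efficiently.

The last two are cited in [1] and [11], and a self-contained account would have to add their proofs. Here, Lemma 2 replaces all three. Counting and enumeration both reduce to listing small subsets.

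The reason is that the right-hand sides in (6) are positive. Intersecting the hyperplanes $\langle a,b\rangle=0$ produces points at which particles have ties, so the neighboring cells must still be identified. The elementary enumeration in [1] does this under a general-position assumption. For $n\ge3$, that assumption fails for every input, because the normals $y-z$, $z-u$, and $u-y$ of one particle sum to zero. The theorem of [1] is unaffected, since degenerate arrangements can also be enumerated [17], but they need additional care. In contrast, the candidate found in Step 2 has no ties, however degenerate the particles are.

## VIII. Conclusion

For a fixed number of targets and a fixed state dimension, the exact MMOSPA estimate of a particle density can be found in polynomial time by solving small linear systems and keeping the longest resulting mean. The proof needs only the inequalities that express optimality and the fact that a few of them can be made tight. It attains the general candidate and runtime bounds of [1] for all inputs, without counting or enumerating cells.

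## References

[1] M. Baum, P. Willett, and U. D. Hanebeck, "Polynomial-time algorithms for the exact MMOSPA estimate of a multi-object probability density represented by particles," *IEEE Trans. Signal Process.*, vol. 63, 2015, doi:10.1109/TSP.2015.2403292.

[2] M. Guerriero, L. Svensson, D. Svensson, and P. Willett, "Shooting two birds with two bullets: How to find minimum mean OSPA estimates," in *Proc. 13th Int. Conf. Inf. Fusion*, 2010.

[3] D. Schuhmacher, B.-T. Vo, and B.-N. Vo, "A consistent metric for performance evaluation of multi-object filters," *IEEE Trans. Signal Process.*, vol. 56, no. 8, pp. 3447–3457, 2008.

[4] D. F. Crouse, P. Willett, and Y. Bar-Shalom, "Developing a real-time track display that operators do not hate," *IEEE Trans. Signal Process.*, vol. 59, no. 7, pp. 3441–3447, 2011.

[5] L. Svensson, D. Svensson, M. Guerriero, and P. Willett, "Set JPDA filter for multi-target tracking," *IEEE Trans. Signal Process.*, vol. 59, no. 10, pp. 4677–4691, 2011.

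[6] M. Baum, P. K. Willett, and U. D. Hanebeck, "On Wasserstein barycenters and MMOSPA estimation," *IEEE Signal Process. Lett.*, vol. 22, no. 10, pp. 1511–1515, 2015.

[7] J.-A. Ferrez, K. Fukuda, and T. M. Liebling, "Solving the fixed rank convex quadratic maximization in binary variables by a parallel zonotope construction algorithm," *Eur. J. Oper. Res.*, vol. 166, pp. 35–50, 2005.

[8] S. Onn and U. G. Rothblum, "Convex combinatorial optimization," *Discrete Comput. Geom.*, vol. 32, pp. 549–566, 2004.

[9] J. M. Altschuler and E. Boix-Adserà, "Wasserstein barycenters can be computed in polynomial time in fixed dimension," *J. Mach. Learn. Res.*, vol. 22, 2021.

[10] R. Stevens, F. Liao, B. Su, T. Hadjidimoulas, J. Li, and A. Kyrillidis, "Exploiting low-rank objective structure in discrete quadratic optimization," arXiv:2602.20376, 2026.

[11] M. Soltanalian and A. Mousavi, "The rank-collapse principle for quadratic optimization," arXiv:2608.07828, 2026.

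[12] D. G. Mixon, T. Needham, and N. Willey, "Certifiably correct Fréchet means in orbit spaces," arXiv:2610.24191, 2026.

[13] A. J. Hoffman and J. B. Kruskal, "Integral boundary points of convex polyhedra," in *Linear Inequalities and Related Systems*. Princeton Univ. Press, 1956, pp. 223–246.

[14] S. Muroga, I. Toda, and S. Takasu, "Theory of majority decision elements," *J. Franklin Inst.*, vol. 271, pp. 376–418, 1961.

[15] N. Littlestone and M. K. Warmuth, "Relating data compression and learnability," Univ. California, Santa Cruz, manuscript, 1986.

[16] J. Rabin, G. Peyré, J. Delon, and M. Bernot, "Wasserstein barycenter and its application to texture mixing," in *Scale Space and Variational Methods in Computer Vision*, LNCS 6667. Springer, 2012, pp. 435–446.

[17] H. Edelsbrunner, J. O'Rourke, and R. Seidel, "Constructing arrangements of lines and hyperplanes with applications," *SIAM J. Comput.*, vol. 15, no. 2, pp. 341–363, 1986.
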